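# On the Least Switches Property of Causal Rounding with Many Modes

Claude

*Autonomous unpublished manuscript*

**Abstract** In mixed-integer optimal control, a relaxed control is rounded to a binary one that should stay within an accumulated deviation $\theta$ and switch rarely. For two modes, Sager and Zeile showed that a rule running forward in time attains the least possible number of switches for its initial mode. We study how much of this property survives for $n$ modes, for deterministic rules on equidistant grids and thresholds $\theta$ that are multiples of the grid length. Let $\sigma^*$ be the least number of switches at deviation $\theta$ when the whole relaxed control is known. We present two causal rules. The first uses at most $\sigma^*+1$ switches and has deviation at most $3n\theta$. The second uses at most $(1+\varepsilon)\sigma^*+3$ switches and has deviation $O(\varepsilon^{-1/2}\theta\log n)$, for $0<\varepsilon\le1$. We then prove lower bounds that hold even with a preview of any fixed length. For $\varepsilon$ below an absolute constant, they show that the first rule has the optimal order if $\varepsilon\le n^{-2}$, and the second if $\varepsilon\ge n^{-2+\delta}$ with $\delta>0$ fixed.

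**Keywords** Mixed-integer optimal control · combinatorial integral approximation · switching constraints · online algorithms · lower bounds

**Mathematics Subject Classification (2010)** 49M27 · 68W27 · 90B35 · 90C11

## 1 Introduction

The *combinatorial integral approximation* (CIA) decomposition [11] treats a mixed-integer optimal control problem in two stages. It computes a relaxed control and then replaces it by a binary control with small accumulated deviation. Under regularity assumptions, the error in the states is linear in this deviation [10]. Since switching wears out actuators, the second stage must also keep the number of switches small.

If the whole relaxed control is known, this task can be solved by Branch & Bound [11] or by the shortest path method of Bestehorn et al. [3]. Bestehorn and Kirches [4] gave matching algorithms and complexity results for related rounding problems. In real-time use, however, a mode must be chosen before the rest of the relaxed control is available. This calls for *causal* rules such as Sum-Up Rounding (SUR), see e.g. [8]. On a grid of length $\Delta$, SUR has deviation at most $\Delta\sum_{i=2}^n1/i$ [7], and no deterministic causal rule has a better worst-case bound [5]. These results do not limit the number of switches.

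Sager and Zeile [12] introduced Maximum Dwell Rounding (MDR), a causal rule that keeps the active mode until a threshold $\theta$ would be violated. They proved a *least switches property*: for two modes, an equidistant grid and $\theta\ge\Delta/2$, no control with the same initial mode and deviation at most $\theta$ switches less often than MDR. For more modes, their result needs the assumption that all switches are canonical, and they show by example that it fails otherwise. This leaves open what a causal rule can guarantee in general.

We follow the approach of Sleator and Tarjan [13] and compare a causal rule with the offline optimum for a tighter threshold. Bounds that are linear in the number of participants are known for the online carpool problem [1, 5] and for adversarial routing [2]. In those models the input dictates where load may be moved. Here the rule creates such opportunities itself and pays one switch for each.

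### 1.1 Contribution

Let $\rho^*(n,\varepsilon)$ be the least factor by which the threshold must be enlarged so that a deterministic rule with bounded preview uses, on every instance, at most $1+\varepsilon$ times the optimal number of switches, plus three. For equidistant grids, $\theta/\Delta\in\mathbb N$ and $\varepsilon$ below an absolute constant, we prove

$$
\rho^*(n,\varepsilon)=
\begin{cases}
\Theta(n), & \text{if } 0\le\varepsilon\le n^{-2},\\[2pt]
\Theta\big(\varepsilon^{-1/2}\log n\big), & \text{if } \varepsilon\ge n^{-2+\delta},\ \delta>0\text{ fixed}.
\end{cases}
$$

In the remaining window our bounds differ by a factor $O(\log n)$.

The upper bounds need no preview and no assumption on the relaxed control. The lower bounds allow unlimited computation. In particular, they apply to solving the CIA problem exactly on a moving window of any fixed length.

### 1.2 Outline

Section 2 defines the problem and states the main theorem. Sections 3 and 4 present and analyze the two rules. Section 5 constructs hard instances and treats $\varepsilon=0$. Section 6 proves the general lower bound, and Section 7 concludes.

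### 1.3 Notations

We write $[n]=\{1,\dots,n\}$, $z^+=\max\{z,0\}$, $z\wedge K=\min\{z,K\}$ and $0^{-1/2}=\infty$. Time is scaled so that $\Delta=1$. Throughout, $n\ge2$ and $\theta\in\mathbb N=\{1,2,\dots\}$.

## 2 Causal Rounding and the Least Switches Property

Let $\mathcal A_N$ be the set of matrices in $[0,1]^{n\times N}$ whose columns sum to one, and let $\Omega_N\subset\mathcal A_N$ consist of the binary ones. We identify a matrix with the step function that equals its $j$th column on $[j-1,j)$.

**Definition 1 (Deviation, blocks, $\sigma^*$)** For $a\in\mathcal A_N$ and $w\in\Omega_N$, put

$$
x_i(t):=\int_0^t\big(a_i(\tau)-w_i(\tau)\big)\,d\tau,\qquad \operatorname{dev}(w):=\max_{i,t}|x_i(t)|.
$$

Note that $\sum_i x_i(t)=0$. A *block* of $w$ is a maximal interval on which one mode is active. The number of switches $\sigma(w)$ is the number of blocks minus one. We set

$$
\sigma^*(a):=\min\{\sigma(w)\mid w\in\Omega_N,\ \operatorname{dev}(w)\le\theta\}.
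$$

This is the problem (CIA-$\bar\theta$) of [12]. It is feasible, because a control with deviation below one always exists [14].

**Definition 2 (Rule with preview $\ell$)** A *rule with preview* $\ell\ge0$ assigns a control $w\in\Omega_N$ to every $N$ and $a\in\mathcal A_N$, such that column $j$ of $w$ depends only on $n,\theta,N$ and the columns of $a$ with index at most $j+\ell$. The rule is *causal* if $\ell=0$.

**Definition 3 (Least switches property, $\rho^*$)** A rule has the $(\rho,\varepsilon)$*-least switches property* if for all $N$ and $a\in\mathcal A_N$

$$
\operatorname{dev}(w)\le\rho\,\theta\qquad\text{and}\qquad\sigma(w)\le(1+\varepsilon)\,\sigma^*(a)+3 .
$$

For given $\theta$ and $\ell$, let $\rho^*(n,\varepsilon)$ be the infimum of all $\rho$ for which such a rule exists.

**Theorem 1 (Price of causality)** *There are absolute constants $c,C,\varepsilon_0>0$ such that for all $n\ge2$, $\theta\in\mathbb N$, $\ell\ge0$ and $0\le\varepsilon\le\varepsilon_0$,*

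$$
c\,s\ln\frac{2n}{s}\ \le\ \rho^*(n,\varepsilon)\ \le\ C\min\Big\{n,\frac{\ln n}{\sqrt\varepsilon}\Big\},\qquad\text{where } s:=\min\{n,\varepsilon^{-1/2}\}.
$$

*Moreover, $(n-1)/4\le\rho^*(n,0)\le3n$. The upper bounds are attained by causal rules. The lower bounds remain valid if the summand $3$ in Definition 3 is replaced by any number $\Lambda$ that is independent of $N$ and $a$.*

For an interval $I$, we call $\int_Ia_i$ the *own mass* and $|I|-\int_Ia_i$ the *foreign mass* of mode $i$ on $I$.

**Lemma 1** *Let $\operatorname{dev}(w)\le\eta$. If mode $i$ is active throughout $I$, its foreign mass on $I$ is at most $2\eta$. If it is inactive throughout $I$, its own mass on $I$ is at most $2\eta$.*

*Proof* In the first case $x_i$ decreases on $I$ by the foreign mass. In the second it increases by the own mass. □

In the next two sections, $w^*$ is a control with $\operatorname{dev}(w^*)\le\theta$ and $k^*:=\sigma^*(a)+1$ blocks, which we call *reference blocks*.

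## 3 Exhaustive Rounding

The first rule gives each mode a buffer and stays in a mode until its buffer is empty. It is the clear-the-largest-buffer policy of Perkins and Kumar [9] with a suitable initial content.

**Algorithm 1: Exhaustive rounding**

1. Set $Q=2\theta(n-1)+1$, $q_1=x_1+Q$ and $q_b=x_b$ for $b\neq1$. Start in mode $1$.
2. At each grid point $j=1,\dots,N-1$: if the active mode $i$ has $q_i(j)\le0$, switch to a mode with the largest $q_b(j)$.

**Theorem 2 (Exhaustive rounding)** *Algorithm 1 is causal. Its output satisfies $\operatorname{dev}(w)\le3n\theta$ and $\sigma(w)\le\sigma^*(a)+1$.*

*Proof* We have $\sum_bq_b=Q$ at all times. Hence, at every switch, the new mode $b$ has $q_b\ge Q/(n-1)>2\theta$. In particular, the active buffer is positive at the start of every interval. It follows that $-1<q_b<Q+n-1$ for all $b$ and all times, and so $\operatorname{dev}(w)\le Q+n-1\le3n\theta$.

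Consider a switch to $b$ and the maximal interval before it on which $b$ is inactive. This interval begins with $q_b\le0$ and ends with $q_b>2\theta$. By Lemma 1 it meets a reference block of mode $b$, to which we charge the switch.

Two such intervals for the same mode are separated by a block of $w$ on which $q_b$ falls by more than $2\theta$. This decrease is the foreign mass of $b$ on that block. By Lemma 1, no reference block of mode $b$ meets both intervals. Thus $\sigma(w)\le k^*$. □

## 4 Two-Threshold Rounding

Let $0<\varepsilon\le1$ and

$$
\lambda:=\max\{75,\,5\varepsilon^{-1/2}\}\,\theta,\qquad H:=11\lambda .
$$

The second rule makes two kinds of switches. One kind follows a block that $w^*$ must also have. The other kind limits the deviation, and we show that it is rare.

### 4.1 Definition of the algorithm

**Definition 4 (Dominating mode)** Mode $b$ *dominates* at the grid point $j$ if the window $[j-6\theta,j+6\theta]$ lies in $[0,N]$ and $b$ has foreign mass at most $2\theta$ on it.

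The algorithm builds an auxiliary control $v$, which looks ahead by $6\theta$, and outputs it with a delay. In this section, $x$ denotes the deviation of $v$.

**Algorithm 2: Two-threshold rounding**

1. Start $v$ in mode $1$.
2. At each grid point $j=1,\dots,N-1$, with active mode $i$:
   - if $\max_bx_b(j)-x_i(j)\ge H$, switch to a maximizer (*relief switch*);
   - otherwise, if a mode $b$ dominates at $j$ and $x_b(j)-x_i(j)\ge\lambda$, switch to $b$ (*follow switch*).
3. Let $w$ use mode $1$ on $[0,6\theta)$, and set $w(t)=v(t-6\theta)$ afterwards.

Column $j$ of $w$ depends only on the first $j-1$ columns of $a$, so the rule is causal. Clearly $\sigma(w)\le\sigma(v)$ and $\operatorname{dev}(w)\le\operatorname{dev}(v)+6\theta$.

### 4.2 The deviation

After each decision, the active mode $i$ satisfies $x_i>\max_bx_b-H$. Throughout the next interval we therefore have

$$
x_i\ge\max_bx_b-H-2. \tag{4.1}
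$$

The next proof is the harmonic argument of Dietz and Sleator [6], see also [5, 7].

**Lemma 2** *We have $\operatorname{dev}(v)\le(H+2)\max\{1,\ln n\}$.*

*Proof* A coordinate decreases only while its mode is active, and $\max_bx_b\ge0$. So (4.1) gives the lower bound $-(H+2)$.

Let $X_m(j)$ be the sum of the $m$ largest coordinates of $x(j)$. We claim that

$$
X_m(j)/m\le(H+2)\sum_{r=m+1}^n1/r .
$$

This holds for $m=n$ and for $j=0$. We use downward induction on $m$ and, for fixed $m$, induction on $j$. Let the set $S$ attain $X_m(j+1)$. If the mode active on $[j,j+1)$ belongs to $S$, then $X_m(j+1)\le X_m(j)$. Otherwise (4.1) yields

$$
X_{m+1}(j+1)\ge\frac{m+1}{m}X_m(j+1)-(H+2).
$$

The claim follows in both cases, and $m=1$ proves the lemma. □

### 4.3 The number of switches

**Lemma 3 (Properties of dominance)**

1. *If $w^*$ uses $b$ throughout $[j-6\theta,j+6\theta)$, then $b$ dominates at $j$.*
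2. *If different modes dominate at $j$ and $j'$, then $|j-j'|\ge8\theta$.*
3. *If $b$ dominates at $j$, every subinterval of the window on which $w^*$ does not use $b$ has length at most $4\theta$.*

*Proof* Claims 1 and 3 follow from Lemma 1. The foreign masses of two different modes on an interval sum to at least its length. Hence the two windows in claim 2 overlap by at most $4\theta$. □

We *charge* a follow switch to $b$ at time $j$ to the first reference block $[p,q)$ of mode $b$ with $q>j$. By Lemma 3.3, this block exists and $p\le j+4\theta$. The switch is *early* if $p>j$. In that case, Lemma 3.3 also shows that the reference block containing $j$ has length at most $4\theta$.

The *span* of a charged block $[p,q)$ is $[\min\{j,p\},q)$, where $j$ is the time of its first charge. Let $F$ and $P$ count the follow and relief switches, and let $U$ count the uncharged reference blocks.

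**Lemma 4 (Charging)** *All follow switches in the span of a charged block go to the mode of that block. Every grid point lies in at most two spans. Moreover, $F\le k^*-U+P$.*

*Proof* Let $[p,q)$ be first charged at $j$, and suppose that its span contains a follow switch to another mode at $j'$. Then $|j-j'|\ge8\theta$. As $p\le j+4\theta$, this forces $j'\in[p,q)$. So the switch at $j'$ is early, and $q-p\le4\theta$. Now both $j$ and $j'$ lie in $[p-4\theta,p+4\theta)$, a contradiction.

A grid point $t$ lies in exactly one reference block. If it also lies in the initial parts $[j,p)$ and $[j',p')$ of two spans, then $|j-j'|<4\theta$, and the modes agree. Both blocks are then the first reference block of that mode after $t$, so they coincide.

By the first claim, the follow switches charged to one block are consecutive among all follow switches. Two consecutive follow switches to the same mode have a relief switch between them. This gives the inequality. □

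Let $i(t)$ and $o(t)$ be the modes of $v$ and $w^*$ at time $t$. We define

$$
y(t):=\int_0^t(w^*-v),\qquad \Psi(t):=\tfrac12\|y(t)\|_2^2-\lambda\,y_{i(t)}(t).
$$

Then $\|y-x\|_\infty\le\theta$, $\Psi(0)=0$ and $\Psi\ge-\lambda^2/2$.

At a switch from $i$ to $b$, the potential $\Psi$ jumps by $-\lambda(y_b-y_i)$. This is nonpositive for a follow switch and at most $-\lambda(H-2\theta)\le-10\lambda^2$ for a relief switch. The *cost* of a reference block is the change of $\Psi$ on it, including the jumps at follow switches and excluding those at relief switches.

**Lemma 5 (Cost of a reference block)**

1. *A reference block that contains $P'$ relief switches has cost at most $2\lambda^2(1+P')$.*
2. *A charged block whose span contains no relief switch has cost at most $49\theta^2$.*

*Proof* Between switches, $\Psi$ is constant while $i=o$. Call a maximal interval with constant modes $i\ne o$ a *mismatch*. On a mismatch, $g:=y_o-y_i$ has slope $2$, and $\dot\Psi=g+\lambda$. If $g$ runs from $g_0$ to $g_1$, then $\Psi$ changes by

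$$
\tfrac14\big((g_1+\lambda)^2-(g_0+\lambda)^2\big). \tag{4.2}
$$

By (4.1) we have $\dot\Psi\le12\lambda+4\theta$. An interval shorter than $12\theta$ therefore contributes at most $12\theta(12\lambda+4\theta)\le2\lambda^2$.

Suppose that a mismatch has length at least $12\theta$ and ends at $t$. Then $o$ dominates at $t-6\theta$, but no switch occurs there. Hence $x_o-x_i<\lambda$ at that point, which gives

$$
g_1\le\lambda+14\theta. \tag{4.3}
$$

If $g_1\le-\lambda$, then (4.2) is negative. Otherwise it is at most $(\lambda+7\theta)^2\le2\lambda^2$.

1. Blocks of length at most $4\theta$ are covered by the bound for short intervals. A longer block contains no early switch. Each mismatch in it thus begins at the start of the block or at a relief switch, and contributes at most $2\lambda^2$.

2. Let $[p,q)$ be first charged at $j$. By Lemma 4, $v$ stays in the mode of this block on $[j,q)$. If $j\le p$, the cost is nonpositive. Otherwise $v$ has no switch in $[p,j)$, so this interval is a single mismatch. Adding the jump $-\lambda g_1$ to (4.2), we find the cost

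$$
\tfrac14\big((g_1-\lambda)^2-(g_0+\lambda)^2\big).
$$

The switching condition gives $g_1\ge\lambda-2\theta$. If (4.3) holds, the cost is thus at most $49\theta^2$. If (4.3) fails, the mismatch is shorter than $12\theta$. Then $g_0+\lambda\ge g_1-24\theta+\lambda\ge g_1-\lambda>0$, and the cost is nonpositive. □

**Theorem 3 (Two-threshold rounding)** *For $0<\varepsilon\le1$, the output of Algorithm 2 satisfies*

$$
\operatorname{dev}(w)\le12\lambda\max\{1,\ln n\},\qquad\sigma(w)\le(1+\varepsilon)\sigma^*(a)+3 .
$$

*Proof* The first bound follows from Lemma 2. By Lemma 4, at most $2P$ charged blocks have a relief switch in their span. We sum Lemma 5 over all reference blocks and add the jumps at relief switches:

$$
-\tfrac12\lambda^2\le49\theta^2k^*+2\lambda^2(U+3P)-10\lambda^2P .
$$

Since $49\theta^2\le2\varepsilon\lambda^2$, this gives $2P\le U+\varepsilon k^*+\frac14$. Lemma 4 now yields

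$$
\sigma(w)\le F+P\le k^*-U+2P\le(1+\varepsilon)k^*+\tfrac14\le(1+\varepsilon)\sigma^*(a)+3. \qquad\square
$$

## 5 Lower Bound without Additional Switches

### 5.1 Construction of the instances

Fix a rule with preview $\ell$, a number $R>0$ and an integer $T>\max\{\ell,\theta,2R\theta\}$. An adversary builds a binary matrix $a$ in $k$ *rounds*, so that $N=k(3T+\theta)$.

Between rounds, one mode is the *leader* and the other $n-1$ modes occupy one *slot* each. The *value* of a slot is the deviation of its occupant divided by $\theta$. We write $u$ for the corresponding value of the leader.

In a round with leader $i$, the adversary *offers* a slot. If its occupant is $b$, the round consists of the modes

$$
\underbrace{i\cdots i}_{T}\ \ \underbrace{b\cdots b}_{T}\ \Big|\ \underbrace{b\cdots b}_{T}\ \ \underbrace{e\cdots e}_{\theta},\qquad e\in\{i,b\}.
$$

The adversary takes $e=b$ if $x_i/\theta$ at the bar differs by at least $1/2$ from the value that the slot had at the start of the round. Otherwise it takes $e=i$. After the round, $b$ is the leader and $i$ occupies the offered slot.

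The construction is well defined because $T>\ell$. The rule's choices up to the bar do not depend on $e$, and its choices up to the end of a round do not depend on the next offer. If the deviation ever exceeds $R\theta$, the remaining offers are arbitrary.

**Definition 5 (Clean round, penalty)** A round is *clean* if $w$ has exactly one switch in its interior. The *penalty* of a clean round is zero. The penalty of any other round is its number of interior switches. Let $\Pi$ denote the total penalty.

**Lemma 6** *Every such instance has $\sigma^*(a)\le k$. If $\operatorname{dev}(w)\le R\theta$, the following statements hold.*

1. *The slot values and $u$ lie in $[-R,R]$ and sum to zero. A slot that is not offered does not increase.*
2. *A clean round changes the offered slot by at least $1/2$ and changes no other slot.*
3. *Any other round has a penalty $\pi\ge2$ and changes at most $\pi$ slots.*
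4. *We have $\Pi\le2(\sigma(w)-k)$.*

*Proof* Let an offline control switch from $i$ to $b$ after $T$ intervals of the round if $e=b$, and after $T+\theta$ intervals if $e=i$. Its deviation is at most $\theta$ and vanishes at the end of each round. Thus $\sigma^*(a)\le k$.

Claim 1 holds because only $i$ and $b$ have own mass in the round. By Lemma 1, $w$ uses $i$ in the first segment and $b$ in the second. So every round has an interior switch.

In a clean round, $w$ uses only $i$ and $b$, and $i$ is inactive after the bar. The choice of $e$ gives claim 2. In a round with $\pi\ge2$ interior switches, $w$ uses at most $\pi-1$ modes besides $i$ and $b$, which gives claim 3. Claim 4 follows from $\pi\le2(\pi-1)$. □

### 5.2 A linear bound

**Proposition 1** *No rule with finite preview satisfies $\operatorname{dev}(w)\le R\theta$ and $\sigma(w)\le\sigma^*(a)+\Lambda$ on all instances if $R<(n-1)/4$.*

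*Proof* Put $\eta:=R/(n-1)<1/4$. Give the slots fixed labels $z_1,\dots,z_{n-1}$ such that every point of $[-R,R]$ is within $\eta$ of a label. The adversary always offers a slot $j$ with $|z_j-u|\le\eta$.

With slot values $\xi_j$, consider the bounded quantity $u^2/2+\sum_jz_j\xi_j$. A clean round adds some $\beta$ with $|\beta|\ge1/2$ to $u$ and subtracts it from $\xi_j$. The quantity then grows by

$$
\beta(u-z_j)+\beta^2/2\ge\tfrac12\big(\tfrac14-\eta\big)>0 .
$$

By Lemma 6, at most $\Lambda$ rounds are not clean. This is impossible for large $k$. □

## 6 Lower Bound with Additional Switches

Additional switches allow the rule to undo the adversary's progress. We show that each of them undoes little. Put $C_0:=2^{19}$.

**Proposition 2** *Let $R\ge D\ge2$ and $n-1\ge C_0De^{7R/D}$. The adversary can choose its offers so that $\operatorname{dev}(w)\le R\theta$ implies*

$$
k\le C_0D^2\,\Pi+B,
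$$

*where $B$ depends only on $n$, $R$ and $D$.*

The proof has two parts. We first find a set of slots whose values are mostly confined to a range of order $D$. We then spread these values on a hierarchy of scales. The hierarchy prevents the rule from profiting from a few very large values.

### 6.1 Epochs

Call a nonempty set $S$ of slots *high* if $u$ plus the sum of its values is at least $|S|\,D\ln\frac{n-1}{|S|}$. Initially, the set of all slots is high.

An *epoch* begins with the choice of a high set $S$ of least cardinality $m$. The adversary then offers only slots of $S$, so $S$ stays high by Lemma 6.1. The epoch ends as soon as a smaller set is high. There are at most $n-1$ epochs.

Fix an epoch and put $\mu:=D\ln\frac{n-1}{m}\ge0$. From $m\mu\le(m+1)R$ we get $\mu\le2R$, and therefore

$$
m\ge C_0De^{5R/D}\ge C_0R\,(R/D)^4. \tag{6.1}
$$

From now on, $\xi_j$ is the value of slot $j\in S$ minus $\mu$.

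**Lemma 7 (Values during an epoch)** *Before every round of the epoch, and for all $K\ge0$,*

$$
-D<\xi_j\le R,\qquad\Big|\sum_{j\in S}\xi_j\Big|\le4R,\qquad\sum_{j\in S}(\xi_j-K)^+\le4R+mDe^{-K/D}.
$$

*Proof* We have $u+\sum_S\xi_j\ge0$. Every nonempty proper subset $S'\subset S$ satisfies

$$
u+\sum_{j\in S'}\xi_j<|S'|\,D\ln\frac m{|S'|}. \tag{6.2}
$$

For $S'=S\setminus\{j\}$ the right side is at most $D$, which gives $\xi_j>-D$. Removing the smallest value gives $\frac{m-1}m\sum_S\xi_j\le R+D$. Together with $\sum_S\xi_j\ge-u\ge-R$, this proves the second bound.

For the third bound, let $S'=\{j\in S\mid\xi_j>K\}$. If $S'$ is empty or equal to $S$, the bound is already proved. Otherwise use (6.2) and the inequality $\ln z\le z$ with $z=me^{-K/D}/|S'|$. □

### 6.2 Scales

Let $d$ be the least positive integer with $2^d\ge\min\{R/D,\ln D\}$. Then $2^d\le2R/D$ and $2^d\le4D$. For $0\le l\le d$ define

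$$
r_l:=4D\,2^{l-d},\qquad M_l:=16^lM,\qquad\text{where } M:=4\Big\lfloor\frac m{4\cdot16^d}\Big\rfloor .
$$

We have $r_0\ge1$. By (6.1), $m/2\le M_d\le m$ and $M\ge2^{14}R$.

Set $K_0:=12D\,2^d$, $p_0:=6r_0K_0$ and $\gamma_0:=1/64$. For $1\le l\le d$, set

$$
K_l:=12D(d-l+1),\qquad E_l:=4R+mDe^{-K_l/D},
$$

$$
p_l:=p_{l-1}+4r_lK_l,\qquad\gamma_l:=\gamma_{l-1}-\frac{10E_l}{M_{l-1}r_{l-1}}.
$$

**Lemma 8** *We have $p_d\le1056D^2$ and $\gamma_d\ge1/128$. Before every round of the epoch, $|\sum_{j\in S}(\xi_j\wedge K_0)|\le M/32$.*

*Proof* First, $p_d\le288D^2+192D^2\sum_{i\ge0}(i+1)2^{-i}=1056D^2$.

The product $M_{l-1}r_{l-1}$ is at least $32^{l-1}M$ and at least $2mD\cdot32^{-(d-l+1)}$. Hence

$$
\gamma_0-\gamma_d\le\sum_{l\ge1}\frac{40R}{32^{l-1}M}+5\sum_{i\ge1}(32e^{-12})^i<\frac1{128}.
$$

If $2^d\ge R/D$, no value exceeds $K_0$, and the sum in the last claim has modulus at most $4R$. Otherwise $D\le e^{2^d}$, so

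$$
mDe^{-K_0/D}\le2M\,16^de^{-11\cdot2^d}\le M/64 .
$$

Lemma 7 then bounds the modulus by $8R+M/64\le M/32$. □

We use the Huber function $\varphi_r$, which equals $z^2/2$ for $|z|\le r$ and $r|z|-r^2/2$ otherwise. It is convex and $r$-Lipschitz, and its derivative is $1$-Lipschitz.

**Definition 6 (Gain, phase)** A *target of level* $l$ is a set $S'\subset S$ together with a center $c$ whose *window* $[c-r_l,c+r_l]$ lies in $[-3D,5D]$. Its *energy* is

$$
\Phi:=\sum_{j\in S'}\varphi_{r_l}(\xi_j-c).
$$

Its *gain* over a sequence of rounds is the change of $\Phi$ plus $p_l$ times their penalty.

Suppose that $|S'|=M_l$ and that initially $|\xi_j-c|\le r_l/8$ on $S'$. An *$l$-phase* is a strategy with the following properties:

- It offers only slots of $S'$ whose current value $\xi_j$ lies in the window.
- It lasts at most $2M_lr_l^2$ rounds.
- It finishes with gain at least $\gamma_lM_lr_l^2$, unless the epoch or the instance ends in one of its rounds. In that case we call it *interrupted*.

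A phase starts with $\Phi\le M_lr_l^2/128$. While its gain is below $M_lr_l^2/64$, we have $\Phi<M_lr_l^2/32$, and thus

$$
\big|\{j\in S'\mid|\xi_j-c|>r_l/2\}\big|<M_l/4. \tag{6.3}
$$

**Lemma 9 (Finest scale)** *The adversary can play $0$-phases.*

*Proof* Write $r=r_0$, $K=K_0$ and $\varphi=\varphi_r(\cdot-c)$. Let $\xi_{(1)}\le\dots\le\xi_{(M)}$ be the values on $S'$.

Divide $[-M/32,M/32]$ into $M/2$ intervals of length $1/8$. Let $\nu$ map them, in increasing order, to the ranks $M/4+1,\dots,3M/4$. Put

$$
z:=-\sum_{j\in S}(\xi_j\wedge K),\qquad h:=\int_0^z\varphi'\big(\xi_{(\nu(t))}\big)\,dt,\qquad V:=\sum_{j\in S'}\varphi(\xi_j\wedge K)+h .
$$

By Lemma 8, $h$ is well defined and $|h|\le Mr/32$. The adversary offers the slot of rank $\nu(z)$ in $S'$ until the gain reaches $Mr^2/64$. By (6.3), the value $\xi$ of this slot is within $r/2$ of $c$.

Consider a clean round, and let $\xi+\beta$ be the new value truncated at $K$. Since $K\ge c+r$ and $r\ge1$, Lemma 6.2 gives

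$$
\delta:=|\varphi'(\xi+\beta)-\varphi'(\xi)|\ge1/2 .
$$

We update $h$ in two steps.

- First replace $z$ by $z-\beta$ and keep the old integrand. This integrand is nondecreasing and equals $\varphi'(\xi)$ at $z$. So $h$ changes by at least $-\varphi'(\xi)\beta$.
- Then update the integrand. The sorted list of derivatives changes by at most $\delta$ in the $\ell_1$ norm, and each rank has weight at most $1/8$. So $h$ loses at most $\delta/8$.

Since $\varphi$ is convex with $1$-Lipschitz derivative, $V$ grows by at least

$$
\varphi(\xi+\beta)-\varphi(\xi)-\varphi'(\xi)\beta-\frac\delta8\ \ge\ \frac{\delta^2}2-\frac\delta8\ \ge\ \frac1{16}.
$$

In a round that is not clean, each changed slot moves its truncated value by at most $K+D\le2K$. It therefore changes $V$ by at most $2rK+2rK+r/4\le5rK$.

After $t$ rounds with total penalty $\pi$, at most $\pi$ of them are not clean. Hence $V$ has grown by at least $t/16-6rK\pi$. Moreover, $\Phi\ge V-h$, with equality at the start. The gain is thus at least $t/16-Mr/16$, and it reaches $Mr^2/64$ within $2Mr^2$ rounds. □

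**Lemma 10 (Next scale)** *Let $1\le l\le d$, and assume that the adversary can play $(l-1)$-phases. Let $(S',c)$ be a target of level $l$ in which at least $M_l/2$ values are within $r_l/2$ of $c$. Then there is an $(l-1)$-phase whose set and window are contained in those of $(S',c)$. Unless it is interrupted, it gives $(S',c)$ a gain of at least $\gamma_lM_{l-1}r_{l-1}^2$.*

*Proof* Write $r=r_l$ and $K=K_l$. Divide $[c-r/2,c+r/2]$ into eight equal intervals. One of them, with midpoint $c'$, contains the values of a set $S''\subset S'$ of $M_l/16=M_{l-1}$ slots. These values are within $r/16=r_{l-1}/8$ of $c'$, and the two windows are nested. The adversary plays an $(l-1)$-phase on $(S'',c')$.

Let $\Phi'$ and $\Phi''$ be the energies of $(S',c)$ and $(S'',c')$. Then

$$
\Phi'=\Phi''+(c'-c)\sum_{j\in S}\xi_j+\sum_{j\in S}\psi_j(\xi_j), \tag{6.4}
$$

where

$$
\psi_j(\xi):=\mathbf 1_{S'}(j)\,\varphi_r(\xi-c)-\mathbf 1_{S''}(j)\,\varphi_{r/2}(\xi-c')-(c'-c)\,\xi .
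$$

Each $\psi_j$ is $2r$-Lipschitz. For $j\in S''$, the derivative $\psi_j'$ is nondecreasing and vanishes on the smaller window. So $\psi_j$ attains its minimum everywhere on that window, which lies below $K$.

The phase offers only slots of $S''$ with values in the smaller window. Hence clean rounds do not decrease $\sum_j\psi_j(\xi_j\wedge K)$. Other rounds decrease this sum by at most $4rK$ per unit of penalty.

By Lemma 7, removing the truncation at the start and at the end of the phase causes an error of at most $4rE_l$ in total. The middle term of (6.4) changes by at most $4rR\le rE_l$. Since $p_l=p_{l-1}+4rK$, the gain of $(S',c)$ is at least

$$
\gamma_{l-1}M_{l-1}r_{l-1}^2-5rE_l=\gamma_lM_{l-1}r_{l-1}^2. \qquad\square
$$

### 6.3 Proof of the lower bound

*Proof (of Proposition 2)* We show by induction that $l$-phases can be played for all $l<d$. Lemma 9 is the case $l=0$. For $l\ge1$, apply Lemma 10 repeatedly until the gain reaches $\gamma_lM_lr_l^2$. Its hypothesis holds by (6.3). Since $M_lr_l^2=64M_{l-1}r_{l-1}^2$, at most $64$ applications and $2M_lr_l^2$ rounds are needed.

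Now consider the target $(S,D)$ of level $d$. By Lemma 7, the numbers $\xi_j+D$ are positive and sum to at most $2mD$. At least $m/2\ge M_d/2$ of the $\xi_j$ therefore lie in $[-D,3D]$. So the adversary can apply Lemma 10 to this target throughout the epoch.

Each uninterrupted application lasts at most $2M_{d-1}r_{d-1}^2$ rounds and gains at least $M_{d-1}r_{d-1}^2/128$. The energy of the target and the length of the interrupted last application are bounded in terms of $n,R,D$. Up to such a bound, the length of the epoch is thus at most $256p_d\le C_0D^2$ times its penalty. Summing over the epochs completes the proof. □

*Proof (of Theorem 1)* Theorems 2 and 3 give the upper bounds, and Proposition 1 gives $\rho^*(n,0)\ge(n-1)/4$.

Put $\kappa:=1/(4e^7C_0)$, $\varepsilon_0:=\kappa^2/4$ and $D:=\kappa s$. Consider a rule with $\sigma(w)\le(1+\varepsilon)\sigma^*(a)+\Lambda$ on all instances.

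Suppose first that $D\ge2$, and define $R$ by $n-1=C_0De^{7R/D}$. Since $n-1\ge n/2$, we have

$$
R\ge D+\frac D7\ln\frac{2n}s .
$$

If the rule always had $\operatorname{dev}(w)\le R\theta$, then Lemma 6 and Proposition 2 would give

$$
k\le2C_0D^2(\varepsilon k+\Lambda)+B\qquad\text{for all }k.
$$

This is impossible, because $2C_0D^2\varepsilon\le2C_0\kappa^2<1$.

If $D<2$, then $s<2/\kappa\le\varepsilon^{-1/2}$, so $s=n$ and $s\ln(2n/s)\le2/\kappa$. A rule with deviation below $\theta/4$ has no clean round and thus at least $2k$ switches. This is again impossible for large $k$. In both cases the lower bound holds with $c=\kappa/8$. □

**Remark 1** The horizon $N$ and the bound $k$ on $\sigma^*(a)$ are fixed before the first round. The lower bounds therefore persist if the rule is told in advance a switching budget $\sigma_{\max}$ that is feasible at deviation $\theta$, and may use $(1+\varepsilon)\sigma_{\max}+\Lambda$ switches.

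## 7 Conclusions

On equidistant grids, the least switches property extends to any number of modes if one further switch is allowed and the threshold is enlarged by a factor of order $n$. A small fixed fraction $\varepsilon$ of additional switches reduces this factor to order $\varepsilon^{-1/2}\log n$. For deterministic rules, neither a preview of fixed length nor more computation improves these orders.

We have not optimized the constants, and those in Sections 4 and 6 are large. The exact order for $\varepsilon=n^{-2+o(1)}$ remains open, as does the case of randomized rules. Our lower bounds concern the rounding of a given stream of relaxed values. It would be useful to know how far they can be avoided in closed loop, where the relaxed control reacts to past rounding errors.
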